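# Sharp centrality thresholds for a primal-dual interior-point method without a filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point filter method of Ulbrich, Ulbrich, and Vicente keeps its iterates in a neighborhood where $x_iz_i\ge\gamma\mu$ and the residuals are $O(\mu)$. We ask when this neighborhood alone gives global convergence, assuming Lipschitz second derivatives and a uniformly nonsingular KKT Jacobian along the run.

With a common size for the normal and tangential steps and a centering parameter $\sigma<2/3$, convergence is guaranteed if and only if $\gamma>(4-\sigma-2\sqrt{4-2\sigma-\sigma^2})/5$. Below this value, a strongly convex problem in two variables has an attracting cycle. With the separate step sizes of the original method, convergence is guaranteed if and only if $\gamma\ge\gamma_\infty$, where $\gamma_\infty\in(0.216,0.25]$ is an absolute constant. In the convergent cases the whole sequence tends to a KKT point, and its boundedness need not be assumed.

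**Key words.** interior-point methods – primal-dual – filter – global convergence – centrality – cycling

## 1. Introduction

This paper studies when the filter can be removed from the primal-dual interior-point method of Ulbrich, Ulbrich, and Vicente [10]. That method has two safeguards. One is the filter of Fletcher and Leyffer [5], together with a ratio test and a restoration phase. The other is a neighborhood that keeps each product $x_iz_i$ above a fraction $\gamma$ of the average product $\mu$. It is proved in [10] that a subsequence of the iterates approaches a Karush-Kuhn-Tucker (KKT) point, provided the iterates are bounded, the second derivatives are Lipschitz, and the inverse KKT Jacobians are bounded.

In linear programming with feasible iterates, every step reduces $\mu$ and the neighborhood is the only safeguard needed [13]. In general a step can increase $\mu$, and the convergence theories known to us add a test of progress. The test may concern $\mu$ itself, as for monotone complementarity problems [14], or the KKT residual [4]. It may also take the form of a filter [9, 10, 12] or a funnel [3, 6]. The classical examples of failure [1, 11] involve a degenerating Jacobian, so they do not show whether such a test is needed under the assumptions of [10].

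We show that the answer changes at a critical value of $\gamma$. If both step components have the same step size, as in [4], and the centering parameter satisfies $\sigma<2/3$, this value is

$$\gamma_*(\sigma)=\frac{4-\sigma-2\sqrt{4-2\sigma-\sigma^2}}{5}=\frac{\sigma^2}{8}+O(\sigma^3). \tag{1}$$

For example, $\gamma_*(0.1)\approx0.00128$. With $\sigma=0.1$, the choice $\gamma=0.002$ thus needs no test of progress, while $\gamma=0.001$ does. For the separate step sizes of [10], the critical value is a constant $\gamma_\infty$ independent of $\sigma$. We characterize it and prove $0.216<\gamma_\infty\le1/4$, but we do not compute it exactly.

The analysis starts from a standard bound on the second-order complementarity term [7, 13]. For a single full step, that bound guarantees a decrease of $\mu$ only when $\gamma>\sigma^2/(3-2\sigma)$. To reach the thresholds we construct convex functions of the products $x_iz_i$ that decrease even when $\mu$ does not. One of the constructions adapts the extremal norms of Rota and Strang [8].

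Section 2 describes the step and states the estimates, most of which are proved in an appendix. Section 3 gives the algorithm, and Section 4 proves convergence. The matching counterexamples and the main result, Corollary 1, are in Section 5. Section 6 applies one example to a question of [10] on three-dimensional filters, and Section 7 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $X=\operatorname{diag}(x)$, and $t_+=\max\{t,0\}$. The mean of the entries of $v$ is $\mu(v)$, and vector inequalities are componentwise. The problem is

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge0, \tag{2}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ of class $C^2$.

## 2. Interior-point framework

### 2.1. Step computation

Let $w=(x,y,z)$, $\ell(w)=f(x)+h(x)^Ty-x^Tz$, $v=Xz$, and $\mu=\mu(v)$. Fix $\sigma\in(0,1)$. The normal and tangential steps of [10] solve

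$$F'(w)s^n=-\begin{pmatrix}0\\h(x)\\v-\mu e\end{pmatrix},\qquad F'(w)s^t=-\begin{pmatrix}\nabla_x\ell(w)\\0\\(1-\sigma)\mu e\end{pmatrix}, \tag{3}$$

where

$$F'(w)=\begin{pmatrix}\nabla^2_{xx}\ell(w)&\nabla h(x)&-I\\\nabla h(x)^T&0&0\\Z&0&X\end{pmatrix}.$$

For a radius $\Delta>0$, the trial point is $w(\Delta)=w+\alpha^ns^n+\alpha^ts^t$, with

$$\alpha^t=\min\{1,\Delta/\|s^n\|,\Delta/\|s^t\|\}$$

and $\Delta/0=\infty$. We consider two rules for the other step size:

- **Rule C (common):** $\alpha^n=\alpha^t$.
- **Rule S (separate, as in [10]):** $\alpha^n=\min\{1,\Delta/\|s^n\|\}$.

Set $\theta_h=\|h(x)\|$ and $\theta_\ell=\|\nabla_x\ell(w)\|$. For $\gamma\in(0,1)$ and $M>0$, define the convex cone

$$\mathcal C_\gamma=\{v>0: v\ge\gamma\mu(v)e\}$$

and the neighborhood

$$\mathcal N(\gamma,M)=\{w:(x,z)>0,\ Xz\in\mathcal C_\gamma,\ \theta_h+\theta_\ell\le M\mu\}.$$

### 2.2. Step estimates

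For $\tau\in(0,1]$ and $v>0$, let

$$T_\tau(v)_i=\frac{(v_i+\tau\mu(v))^2}{4v_i}.$$

This map bounds the new products, whatever $f$ and $h$ are.

**Lemma 1.** *Let $(x,z)>0$. Take $\tau=1$ under Rule S, or any $\tau\in(\sigma,1]$ under Rule C. The product vector $v^+$ of $w(\Delta)$ satisfies*

$$v^+\le\Big(1-\frac{\tau-\sigma}{2n}\alpha^t\Big)\big((1-\alpha^n)v+\alpha^nT_\tau(v)\big).$$

*Proof.* Put $N_i=(1-\alpha^n)2v_i+\alpha^n(v_i+\tau\mu)$, so that $N_i\le2n\mu$. In both cases (3) gives

$$0<z_ix_i^++x_iz_i^+=N_i-(\tau-\sigma)\alpha^t\mu\le\Big(1-\frac{\tau-\sigma}{2n}\alpha^t\Big)N_i.$$

Moreover, $4v_iv_i^+\le(z_ix_i^++x_iz_i^+)^2$. Convexity of the square gives $N_i^2/(4v_i)\le(1-\alpha^n)v_i+\alpha^nT_\tau(v)_i$, and the claim follows. □

**Definition 1.** *A $(\gamma,\tau)$-potential is a function $V$ on $\mathcal C_\gamma$ with $\mu(v)\le V(v)\le n\mu(v)/\gamma$ such that*

$$u\le\lambda\big((1-\alpha)v+\alpha T_\tau(v)\big)\quad\Longrightarrow\quad V(u)\le\lambda V(v)$$

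*for all $u,v\in\mathcal C_\gamma$, $\alpha\in[0,1]$, and $\lambda>0$.*

Suppose $V$ is convex, nondecreasing, and positively homogeneous on a convex cone containing $\mathcal C_\gamma$ and $T_\tau(\mathcal C_\gamma)$. Then the implication holds as soon as $V\circ T_\tau\le V$ on $\mathcal C_\gamma$.

The number $g=\gamma_*(\tau)$ is the smaller root of

$$\frac{(g+\tau)^2}{4g}=2-g. \tag{4}$$

It is continuous and increasing in $\tau$, with $g<\tau$ and $\gamma_*(1)=1/5$. Equation (4) says that $T_\tau$ just allows the two products $(g,2-g)$ to change places. The next lemma shows that, for $\tau\le2/3$, no other pattern in any dimension grows faster in the long run.

**Lemma 2.** *If $\tau\le2/3$ and $\gamma\ge\gamma_*(\tau)$, a $(\gamma,\tau)$-potential exists for every $n$.*

For $\tau=1$ we characterize the threshold through finite sequences.

**Definition 2.** *A $\gamma$-chain is a sequence $v^0,\dots,v^p\in\mathcal C_\gamma$ with $v^{k+1}\le T_1(v^k)$. It is expanding if $v^p>v^0$. We let $\gamma_\infty$ be the supremum of those $\gamma$ for which an expanding $\gamma$-chain exists in some dimension.*

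**Lemma 3.** *We have $0.216<\gamma_\infty\le1/4$, and expanding $\gamma$-chains exist exactly when $\gamma<\gamma_\infty$. In that case there is a periodic sequence $\{v^k\}$ in the interior of $\mathcal C_\gamma$, containing no multiple of $e$, with $v^{k+1}<T_1(v^k)$ for all $k$.*

**Lemma 4.** *If $\gamma\ge\gamma_\infty$, a $(\gamma,1)$-potential exists for every $n$.*

Lemmas 2–4 are proved in the appendix.

## 3. The interior-point method without a filter

A subscript $k$ marks quantities computed at the iterate $w_k$.

**Algorithm 1.**

0. Choose Rule C or Rule S, constants $\sigma,\gamma,\nu\in(0,1)$ and $M,\Delta_0^{in}>0$, and $w_0\in\mathcal N(\gamma,M)$. Set $k=0$.
1. Compute $s_k^n$ and $s_k^t$ from (3).
2. Let $\Delta_k$ be the largest of the numbers $\nu^j\Delta_k^{in}$, $j\ge0$, for which $w_k(\Delta_k)\in\mathcal N(\gamma,M)$ and
$$(x_k(\Delta),z_k(\Delta))>0,\quad X_k(\Delta)z_k(\Delta)\in\mathcal C_\gamma\quad\text{for }0<\Delta\le\Delta_k. \tag{5}$$
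3. Set $w_{k+1}=w_k(\Delta_k)$, choose $\Delta_{k+1}^{in}\ge\Delta_k$, increase $k$, and go to step 1.

Under Rule S, this is Algorithm 1 of [10] with the filter, the ratio test, and the restoration phase deleted.

## 4. Global convergence to first-order critical points

We keep the labels of [10] for the assumptions. Its assumption (A1), that $\{w_k\}$ is bounded, is omitted, and (A2) is stated so as to cover rejected trial points.

**Assumption 1.**

- (A2) $\nabla h$ and $\nabla^2_{xw}\ell$ are Lipschitz with a common constant $L$ on all segments $[w_k,w_k(\Delta)]$, $0<\Delta\le\Delta_k^{in}$.
- (A3) $\|F'(w_k)^{-1}\|\le C$ for all $k$.

The following lemma is a version of [10, Lemma 2] that covers both rules.

**Lemma 5.** *Let Assumption 1 hold, and set*

$$K=C(M+n),\qquad \Delta_{\min}=\frac\sigma K\min\Big\{\frac{1-\gamma}4,\frac M{4L+2M}\Big\}.$$

*Then $\Delta_k\ge\underline\Delta:=\min\{\Delta_0^{in},\nu\Delta_{\min}\}$, and*

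$$\alpha_k^t\ge\min\{1,\underline\Delta/(K\mu_k)\},\qquad\|w_{k+1}-w_k\|\le2K\alpha_k^t\mu_k. \tag{6}$$

*Proof.* We drop the index $k$. From (3) and $w\in\mathcal N(\gamma,M)$ we get $\|s^n\|,\|s^t\|\le K\mu$. Hence $\alpha^t\ge\min\{1,\Delta/(K\mu)\}$, and $s=w(\Delta)-w$ satisfies

$$\|s\|\le2\min\{\Delta,K\mu\}\le2K\alpha^t\mu,\qquad\|s\|^2\le4K\Delta\alpha^t\mu.$$

The new products are

$$v_i^+=(1-\alpha^n)v_i+(\alpha^n-(1-\sigma)\alpha^t)\mu+r_i,\qquad|r_i|\le\|s\|^2/2.$$

Write $\mu^+=\mu(v^+)$. Using $\alpha^n\ge\alpha^t$ and (A2), we obtain

$$\begin{aligned}
v_i^+&\ge\alpha^t\mu(\sigma-2K\Delta),\\
v_i^+-\gamma\mu^+&\ge\alpha^t\mu((1-\gamma)\sigma-4K\Delta),\\
M\mu^+&\ge(1-\alpha^t)M\mu+M\alpha^t\mu(\sigma-2K\Delta),\\
(\theta_h+\theta_\ell)(w(\Delta))&\le(1-\alpha^t)M\mu+4KL\Delta\alpha^t\mu.
\end{aligned}$$

For $\Delta\le\Delta_{\min}$ no product vanishes, so $x(\Delta)$ and $z(\Delta)$ stay positive by continuity. The other tests of step 2 hold as well. The bound on $\Delta_k$ follows by induction, and it gives (6). □

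**Theorem 1.** *Let Assumption 1 hold, and suppose that*

*(a) Rule C is used, $\sigma<2/3$, and $\gamma>\gamma_*(\sigma)$; or*

*(b) either rule is used and $\gamma\ge\gamma_\infty$.*

*Then $\{w_k\}$ converges R-linearly to a KKT point of (2).*

*In case (a) take $\tau\in(\sigma,2/3]$ with $\gamma_*(\tau)\le\gamma$, and in case (b) take $\tau=1$. For $0<\epsilon\le\mu_0$, we have $\mu_k\le\epsilon$ whenever*

$$k\ge2+\frac{2n}{\tau-\sigma}\Big(\frac{Kn\mu_0}{\gamma\underline\Delta}+\ln\frac{n\mu_0}{\gamma\epsilon}\Big).$$

*Proof.* Lemma 2 or Lemma 4 provides a $(\gamma,\tau)$-potential $V$. Put $V_k=V(X_kz_k)$ and $c=(\tau-\sigma)/(2n)$. Lemma 1, (6), and $\mu_k\le V_k$ give

$$V_k-V_{k+1}\ge c\,\alpha_k^tV_k\ge c\min\{V_k,\underline\Delta/K\}.$$

So $V_k$ falls by at least $c\underline\Delta/K$ per iteration until $V_k\le\underline\Delta/K$, and from then on $V_{k+1}\le(1-c)V_k$. Since $V_0\le n\mu_0/\gamma$, the iteration bound follows.

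By (6), $\|w_{k+1}-w_k\|\le(2K/c)(V_k-V_{k+1})$. Hence $w_k$ has a limit $w^*$, and $\|w_k-w^*\|\le2KV_k/c$. As $w_k\in\mathcal N(\gamma,M)$ and $\mu_k\to0$, the limit is a KKT point. □

## 5. Cycling below the thresholds

The examples must pass test (5) at all intermediate radii. To check this, we use the symmetric bilinear map $B(w,\tilde w)=(X\tilde z+Z\tilde x)/2$.

**Lemma 6.** *Let $a\in(0,1]$. Suppose that $w$, $w'=w+s^n$, and $w^+=w+s^n+as^t$ have positive $x$ and $z$ parts, and that*

$$B(w,w),\ B(w',w'),\ B(w',w^+),\ B(w^+,w^+)\in\mathcal C_\gamma.$$

*Then every point $w+\alpha^ns^n+\alpha^ts^t$ with $0\le\alpha^t\le a\alpha^n\le a$ has positive $x$ and $z$ parts, and its product vector lies in $\mathcal C_\gamma$.*

*Proof.* Such a point is a convex combination of $w$, $w'$, and $w^+$. Its product vector is therefore a convex combination of the six values of $B$ on these points. The two values not listed are $(v+\mu e)/2$ and $(v+(1-a(1-\sigma))\mu e)/2$, and both lie in $\mathcal C_\gamma$. □

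### 5.1. An attracting cycle in two variables

**Theorem 2.** *Let $\sigma\in(0,1)$, $\gamma\le\gamma_*(\sigma)$, and $M>0$. There are a strongly convex $f\in C^\infty(\mathbb R^2)$, quadratic outside a compact set, and a starting point $w_0$ with the following property. Under either rule, and for every sufficiently large $\Delta_0^{in}$, Algorithm 1 applied to $\min\{f(x):x\ge0\}$ takes full steps and has period four. If $\gamma<\gamma_*(\sigma)$, this cycle attracts all starting points near $w_0$.*

*Proof.* Without equality constraints, a full step is determined by

$$z^+=\nabla f(x)+\nabla^2f(x)(x^+-x),\qquad Zx^++Xz^+=Xz+\sigma\mu e. \tag{7}$$

*1. The cycle.* Let $g=\gamma_*(\sigma)<1/5$, $b=2-g$, and $P=\sqrt{b/g}>3$. Define $E>1$ by $E+1/E=(b+\sigma)/\sqrt{bg}$. Since $\sigma>g$, we have $E>P$. With indices modulo 4, set

$$(\xi_0,\dots,\xi_3)=(1,P,E,PE),\qquad(\zeta_0,\dots,\zeta_3)=g\,(1,P,1/E,P/E),$$

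and let $x_k=(\xi_k,\xi_{k+1})$ and $z_k=(\zeta_k,\zeta_{k+1})$. The product vectors alternate between $(g,b)$ and $(b,g)$, so $\mu_k=1$. The second equation of (7) reduces to $2gP=g+\sigma$ and $gP(E+1/E)=b+\sigma$. These hold by (4) and the choice of $E$.

*2. The function.* Let $\bar x=(E,E)$ and $d_k=x_{k+1}-x_k$. For $k=0,\dots,3$, the numbers $(\bar x-x_k)^Td_k$ are

$$\begin{gathered}(E-1)(P-1)+(E-P)^2,\qquad(E-P)^2,\\ E(P-1)(PE-1),\qquad(P-1)(PE^2-1).\end{gathered}$$

They are positive, so there are symmetric positive definite matrices $\bar H_k$ with $\bar H_kd_k=\bar x-x_k$. Choose symmetric $H_k'$ with $H_k'd_k=z_{k+1}$. For large $\omega$, the matrix $H_k=\omega\bar H_k+H_k'$ is positive definite, and the first equation of (7) holds if

$$\nabla f(x_k)=\omega(x_k-\bar x),\qquad\nabla^2f(x_k)=H_k.$$

To realize these data, take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose $r$ so that the balls of radius $r$ about the $x_k$ are disjoint. For each $k$, add to $\omega\|x-\bar x\|^2/2$ the term

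$$\tfrac12\chi\big(\varepsilon\ln(r/\|u\|)\big)\,u^T(H_k-\omega I)u,\qquad u=x-x_k.$$

On the $k$th ball the Hessian is $(1-\chi)\omega I+\chi H_k+O(\varepsilon)$, uniformly. So $f$ is strongly convex for small $\varepsilon$.

A cubic form in $u$, cut off at a small radius $r'$, changes the Hessian by $O(r')$ and leaves the data at $x_k$ unchanged. We may therefore also prescribe the symmetric matrices $S_k=\nabla^3f(x_k)[d_k]$ arbitrarily.

*3. Acceptance.* As $\omega\to\infty$, the $x$ part of $s_k^n$ tends to zero, so $w'=w_k+s_k^n\to(x_k,X_k^{-1}e)$. Hence

$$B(w',w')\to e,\qquad2B(w',w_{k+1})\to X_kz_{k+1}+X_k^{-1}x_{k+1}.$$

Both entries of the last vector are at least $2\sqrt g$, by the arithmetic-geometric mean inequality. One equals $P(1+g)$ and the other is at most $b+\sigma$, so both are less than $2/\sqrt g$. Thus both limits are interior to $\mathcal C_g$, and Lemma 6 applies with $a=1$ for large $\omega$.

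Now replace $f$ by $\Lambda f(\cdot/\Lambda)$ and $x_k$ by $\Lambda x_k$. This rescales the $x$ parts of the steps and all products by $\Lambda$, and it leaves $\theta_\ell$ unchanged. For large $\Lambda$ we get $\theta_\ell(w_k)<M\mu_k$. If $\Delta_0^{in}$ exceeds all $\|s_k^n\|$ and $\|s_k^t\|$, every full step is accepted. When $\gamma<g$ all these conditions are strict, so full steps are also accepted near the cycle.

*4. Attraction.* The scaling conjugates the map (7), so we may take $\Lambda=1$. Its derivative $J_k:(p,q)\mapsto(p^+,q^+)$ at $w_k$ is given by

$$q^+-H_kp^+=S_kp,\qquad Z_kp^++X_kq^+=R_k(p,q), \tag{8}$$

where

$$R_k(p,q)=(Z_k-Z_{k+1})p+(X_k-X_{k+1})q+\tfrac\sigma2(z_k^Tp+x_k^Tq)e.$$

Take $S_1=S_3=0$, and let $k$ be even. Then the range of $J_{k-1}$ lies in the plane $\mathcal E_k=\{(p,H_{k-1}p):p\in\mathbb R^2\}$, and $\ker J_{k+1}=\ker R_{k+1}$.

Fix a nonzero $(p,q)\in\mathcal E_k$, so that $p\ne0$. As $S_k$ varies, $J_k(p,q)$ runs through all solutions of the second equation in (8). These form a translate of $\{(X_kt,-Z_kt):t\in\mathbb R^2\}$. Direct substitution gives

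$$R_{k+1}(X_kt,-Z_kt)=\pm g(E-1/E)\begin{pmatrix}-1&\sigma P/2\\0&P(1-P+\sigma/2)\end{pmatrix}t.$$

This matrix is nonsingular, so some $S_k$ yields $J_{k+1}J_k(p,q)=0$.

Choose $S_0$ in this way. Then $J_1J_0\mathcal E_0$ is a subspace of $\mathcal E_2$ of dimension at most one, and we choose $S_2$ so that $J_3J_2$ annihilates it. The product $J_3J_2J_1J_0$ now vanishes on $\mathcal E_0$, which contains its range. It is nilpotent, so the cycle is attracting. □

### 5.2. Separate step sizes

Under Rule S, a long tangential step makes $\alpha^t$ small while $\alpha^n=1$. The products then move almost as in a pure centering step, whatever the value of $\sigma$.

**Theorem 3.** *Let $\sigma\in(0,1)$, $\gamma<\gamma_\infty$, and $M>0$. There is a problem (2), with $h$ linear and $f$ smooth and compactly supported, on which Algorithm 1 with Rule S has a periodic run with a constant radius. This run satisfies Assumption 1.*

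*Proof.* *1. The cycle.* Take the sequence $\{v^k\}$ of Lemma 3, with period $p$ and means $\mu_k$. For small $a>0$ and $\tau=1-a(1-\sigma)$, we still have $v^{k+1}<T_\tau(v^k)$. With all operations componentwise, define $D_k>0$ by

$$\cosh D_k=\frac{v^k+\tau\mu_ke}{2\sqrt{v^kv^{k+1}}}.$$

Let $d_0=0$. Set $d_{k+1}=d_k+D_k$ for $0\le k<p$ and $d_{k+1}=d_k-D_k$ for $p\le k<2p$. Then $d_{2p}=0$, and we continue periodically. For $\Lambda>0$ put

$$u_k^\pm=\sqrt{v^k}\exp(\pm d_k),\qquad x_k=\Lambda(u_k^+,u_k^-),\qquad z_k=\Lambda^{-1}(u_k^-,u_k^+).$$

Then $X_kz_k=(v^k,v^k)$, and

$$Z_kx_{k+1}+X_kz_{k+1}=X_kz_k+\tau\mu_ke. \tag{9}$$

Since $x_k$ determines $z_k$, we may pass to a subcycle on which the $x_k$ are distinct. Its period is at least three. Otherwise the symmetry of the left side of (9) would give $v^{k+1}=v^k$, and $v^k<T_\tau(v^k)$ would force the impossible inequality $v^k<\tau\mu_ke$.

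Let $t_k=-(1-\sigma)\mu_kX_k^{-1}e$. The vectors $X_{k+1}t_k$ do not depend on $\Lambda$ and stay bounded as $a\to0$. Fix $a$ so small that

$$X_{k+1}(z_{k+1}-at_k)\in\mathcal C_\gamma\quad\text{for all }k. \tag{10}$$

Then fix $\Lambda$ so large that $\|t_k\|\le M\mu_k/4$.

*2. The problem.* The vectors $x_{k+1}-x_k$ and $\mu_kX_k^{-1}e-z_k$ are nonzero. Hence a nonsingular symmetric matrix $G_k$, for instance a multiple of a reflection, maps the first to the second. Set $H_k=G_k-X_k^{-1}Z_k$.

Since the period is at least three, for every large $\Delta$ there is a closed polygon with side lengths

$$\|y_{k+1}-y_k\|=\sqrt{\Delta^2-2a^2\|t_k\|^2}.$$

We take its vertices $y_k$ in the space of the $x_k$ and put $\eta_k=(y_{k+1}-y_k)/a$.

The problem has variables $(x,x')$ and constraints $h(x,x')=\varepsilon(x-x')$. Choose a smooth compactly supported $f$ whose Hessian at $(x_k,x_k)$ is $\operatorname{diag}(H_k,H_k)$ and whose gradient there is

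$$\big(z_k+t_k-\varepsilon(y_k+\eta_k),\ z_k+t_k+\varepsilon(y_k+\eta_k)\big).$$

Let $w_k=((x_k,x_k),y_k,(z_k,z_k))$.

*3. The run.* In a null vector of $F'(w_k)$, the two primal parts agree and lie in $\ker G_k$. They therefore vanish, and so do the remaining parts. Hence $F'(w_k)$ is nonsingular.

By (9), the normal step has $\Delta y=0$ and, in each copy,

$$(\Delta x,\Delta z)=(x_{k+1}-x_k,\ z_{k+1}-z_k-at_k).$$

The tangential step has $\Delta y=\eta_k$ and, in each copy, $(\Delta x,\Delta z)=(0,t_k)$. Thus $a\|s_k^t\|=\Delta$, and $\|s_k^n\|\le\Delta$ if $\Delta$ was chosen large. Rule S gives $\alpha^n=1$, $\alpha^t=a$, and $w_k(\Delta)=w_{k+1}$.

Smaller radii give $\alpha^t\le a\alpha^n$. In Lemma 6, $B(w',w')$ consists of two copies of the vector in (10), and $B(w',w^+)$ is its average with $B(w^+,w^+)$. So (5) holds.

Finally, $\theta_h(w_k)=0$ and $\theta_\ell(w_k)\le\sqrt2(\|t_k\|+\varepsilon\|\eta_k\|)\le M\mu_k$ for small $\varepsilon>0$. With $\Delta_k^{in}=\Delta$, every step is accepted. Assumption 1 holds because the second derivatives are globally Lipschitz and there are finitely many distinct iterates. □

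Call Algorithm 1 *globally convergent* for given parameters if every run that satisfies Assumption 1, on any problem (2) in any dimension, converges to a KKT point. Theorems 1–3 give our main result.

**Corollary 1.** *Let $M>0$ and $\nu\in(0,1)$.*

*(i) With Rule C and $0<\sigma<2/3$, Algorithm 1 is globally convergent if and only if $\gamma>\gamma_*(\sigma)$.*

*(ii) With Rule S and $0<\sigma<1$, it is globally convergent if and only if $\gamma\ge\gamma_\infty$.*

*Both statements remain true if, as in [10], one considers only bounded runs and asks only for one KKT accumulation point.*

## 6. A three-dimensional filter

The filter of [10] stores pairs $(\theta,\theta_g)$, where

$$\theta=\theta_h+\theta_c,\qquad\theta_c=\|Xz-\mu e\|,\qquad\theta_g=\mu+\theta_\ell^2.$$

Section 7 of [10] asks about filters that treat feasibility, centrality, and optimality separately. A natural design gives each component its own margin. Such a filter accepts $w$ at least when

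$$\theta_h(w)<(1-\gamma_{\mathcal F})\theta_h^f\quad\text{for every stored value }\theta_h^f, \tag{11}$$

where $\gamma_{\mathcal F}\in(0,1/2)$. This design does not prevent the cycle of Theorem 2. As in [10, Section 6.2], we allow a free variable.

**Theorem 4.** *Let $\gamma\le\gamma_*(\sigma)$. In Algorithm 1 of [10], replace the filter by one that accepts every point satisfying (11). There is a problem with two nonnegative variables, one free variable, and one equality constraint on which a run satisfies (A1)–(A3), never enters restoration, and has no KKT accumulation point.*

*Proof.* Add to the problem of Theorem 2 a free variable $u$ and the constraint $u^2-1=0$. Start from $u_0=2$ and $y_0=0$. The Newton systems decouple. Full steps reproduce the cycle in $(x,z)$, keep $y_k=0$, and give $u_{k+1}=(u_k^2+1)/(2u_k)\in(1,2)$. The new block of $F'$ has an inverse of norm at most $1/2$, and

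$$0<\theta_h(w_{k+1})=\frac{\theta_h(w_k)^2}{4u_k^2}<\frac{\theta_h(w_k)}4.$$

So each new point satisfies (11) with respect to all earlier iterates. The neighborhood tests hold for large $\Lambda$, as before.

Two tests of [10] remain, with fixed positive constants $\kappa,\gamma_1,\gamma_2,\beta$. The ratio test is waived when the predicted reduction, which is at most $\theta_g(w_k)$, is less than $\kappa\theta(w_k)^2$. Here $\theta_g(w_k)=\Lambda+O(1)$ and $\theta(w_k)\ge\Lambda$, so it is always waived for large $\Lambda$. Restoration is skipped when $\theta(w_k)\le\Delta_k\min\{\gamma_1,\gamma_2\Delta_k^\beta\}$, which holds for large $\Delta_0^{in}$. Thus all full steps are accepted, and $\mu_k=\Lambda$ for all $k$. □

The theorem does not cover filters whose three margins are all proportional to $\theta_h^f+\theta_c^f$. Nor does it cover the three-dimensional filter method of Costa and Fernandes [2], which reduces its barrier parameter monotonically.

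## 7. Concluding remarks

For $\gamma\ge1/4$, the method of [10] needs neither its filter nor its restoration phase under Assumption 1. Without them, the whole sequence converges and an iteration bound holds. For $\gamma\le0.216$ some further safeguard is necessary, although it need not be a filter. Our convergence theorem still relies on (A3) and yields only first-order points.

Two values remain undetermined. For Rule C with $\sigma\ge2/3$, we know only that convergence can fail for $\gamma\le\gamma_*(\sigma)$ and holds for $\gamma\ge\gamma_\infty$. For Rule S, we conjecture that $\gamma_\infty$ is the root near $0.2165$ of $\sum_{j\ge0}(t_j-1)=0$, where $t_0=\gamma$ and $t_{j+1}=(t_j+1)^2/(4t_j)$.

## Appendix

### Proof of Lemma 2

Since $\mathcal C_\gamma$ shrinks as $\gamma$ grows, it suffices to treat $\gamma=\gamma_*(\tau)$ and to find a potential with $V(v)\le\max_iv_i$. Note that $\gamma<1/8$. Set

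$$b=2-\gamma,\qquad A=\frac{1-\gamma}2,\qquad\psi(t)=(t-1)_++(t-9/4)_+,$$

and let $\mathcal B=\{v\ge0:\frac1n\sum_i\psi(v_i)\le A\}$. The function

$$V(v)=(1+A)\inf\{r>0:v/r\in\mathcal B\}$$

is convex, nondecreasing, and positively homogeneous. We have $(1+A)e\in\mathcal B$, and $\mu(v)\le1+A$ on $\mathcal B$. Hence $\mu(v)\le V(v)\le\max_iv_i$. It remains to show that $T_\tau$ maps $\mathcal B\cap\mathcal C_\gamma$ into $\mathcal B$.

Fix $v$ in this set, with mean $\mu=1+d$. Then $d\le A<1/2$. Let $\varphi(t)=(t+\tau\mu)^2/(4t)$, so that $\varphi(\gamma\mu)=b\mu$ by (4). Define

$$\lambda=\frac{\psi(b\mu)}{1-\gamma\mu},\qquad\rho=1+\frac{\lambda d}A.$$

We show below that

$$\rho\ge\tfrac12,\qquad\tfrac54(\rho-\lambda)\ge\psi(\varphi(9/4)). \tag{12}$$

These inequalities imply

$$\psi(\varphi(t))\le\lambda(1-t)+\rho\psi(t)\qquad\text{for }t\ge\gamma\mu. \tag{13}$$

Indeed, the left side is convex, and the right side is affine between consecutive points of $\gamma\mu,1,9/4,\infty$. At $\gamma\mu$ there is equality. At $1$ both sides vanish, because $\tau\mu\le1$. At $9/4$ we use (12). Beyond $9/4$, the left side has slope at most $1/2$, while the right side has slope $2\rho-\lambda\ge\rho\ge1/2$.

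Averaging (13) over the entries of $v$ gives

$$\frac1n\sum_i\psi(T_\tau(v)_i)\le-\lambda d+\rho A=A,$$

as required.

We now prove (12). If $d\le1/8$, then $\tau\mu\le3/4$ and so $\psi(\varphi(9/4))=0$. This settles the case $b\mu\le1$, in which $\lambda=0$ and $\rho=1$.

Suppose $b\mu>1$. If $d\ge0$, then $\rho\ge1$. If $d<0$, then $(b\mu-1)(1-\mu)\le A^2/b$ and $1-\gamma\mu\ge2A$, so $\rho\ge1-1/(2b)\ge1/2$.

For the second inequality, use $1-\gamma\mu=2A-\gamma d$ and $b\mu-1=2A+bd$ to obtain

$$A(1-\gamma\mu)(\rho-\lambda)=bd^2-(b\mu-9/4)_+(A-d). \tag{14}$$

If $d\le1/8$, the last term vanishes and $\rho\ge\lambda$, which suffices. If $d>1/8$, that term is at most

$$2(d-\tfrac18)(\tfrac12-d)=\tfrac98d^2-\tfrac18(5d-1)^2.$$

Since $b\ge15/8$ and $A(1-\gamma\mu)\le1/2$, (14) gives $\rho-\lambda\ge\frac32d^2$. On the other hand, $\varphi(9/4)\le(1+r)^2$ with $r=\frac29(d-\frac18)\le\frac1{12}$. Using $d-\frac18\le2d^2$, we conclude that

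$$\psi(\varphi(9/4))\le3r\le\tfrac43d^2\le\tfrac54(\rho-\lambda).\qquad\square$$

### Proof of Lemma 3

*1. Perturbation of chains.* Take an expanding $\gamma$-chain. Its dimension is at least two, since $T_1$ is the identity for $n=1$. Replace $v^k$ by $\lambda^kv^k$ with $\lambda<1$ close to $1$. The chain remains expanding, and all inequalities $v^{k+1}<T_1(v^k)$ become strict. They therefore survive small perturbations.

Adding a small positive multiple of $e$ to every vector gives an expanding $\gamma'$-chain with $\gamma'>\gamma$. Hence the values of $\gamma$ that admit expanding chains form the open interval $(0,\gamma_\infty)$. A further perturbation ensures that no $v^k$ is a multiple of $e$. Replacing $v^p$ by the smaller vector $v^0$ gives the periodic sequence.

*2. The lower bound.* The vector $v=(0.216,1.711,1.073)$ has mean $1$, and

$$T_1(v)>(1.711,1.073,0.216).$$

The right side is a cyclic shift of $v$. So $v$, its two successive shifts, and $(1+\varepsilon)v$ form an expanding $0.216$-chain for small $\varepsilon>0$.

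*3. The upper bound.* For $v>0$ define

$$W(v,r)=\frac1{2n}\sum_i\Big(\frac{\max\{v_i,r\}^2}r+r\Big),\qquad U(v)=\inf_{r>0}W(v,r).$$

The function $U$ is nondecreasing and positively homogeneous, and $U(v)\ge\mu(v)$. We show that $U(T_1(v))\le U(v)$ on $\mathcal C_{1/4}$, which excludes expanding $1/4$-chains. Normalize $\mu(v)=1$, and let $\varphi(t)=(t+1)^2/(4t)\ge1$.

For $t\ge1/4$ we have $\varphi(t)\le\max\{t,25/16\}$. Thus $W(T_1(v),r)\le W(v,r)$ when $r\ge25/16$.

For $r<25/16$, put $\delta=1-r$. We claim that

$$\varphi(t)^2+1\le\frac{\max\{t,r\}^2}r+r+\big(2+\tfrac83\delta\big)(1-t)\qquad\text{for }t\ge\tfrac14. \tag{15}$$

Averaging (15) gives $W(T_1(v),1)\le W(v,r)$, which completes the argument.

For $t\ge r$, write $q=t-1$. Then (15) reads

$$\kappa(t)q^2\le\frac{(q+\delta)^2}r-\tfrac83\delta q,\qquad\kappa(t)=\frac{t^2+6t+1}{16t^2}.$$

The function $\kappa$ decreases, with $\kappa(1)=1/2$ and $\kappa(1/4)=41/16<8/3$. There are three cases.

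- If $r\ge1$, then $\delta\le0\le q$, and the right side is at least $(q+\delta)^2/2-\delta q\ge q^2/2$.
- If $r<1$ and $q\ge0$, it is at least $q^2-\frac23\delta q+\delta^2\ge\frac89q^2$.
- If $r<1$ and $q<0$, then $\delta\ge-q$, and it is at least $\frac83q^2$.

For $1/4\le t\le r$, the left side of (15) is convex and the right side is affine. The endpoint $t=r$ has just been treated. At $t=1/4$ the inequality is $881/256\le7/2$. □

### Proof of Lemma 4

Write $\mathcal C=\mathcal C_\gamma$ and $T=T_1$. Each component of $T$ is convex and positively homogeneous. For $v\in\mathcal C$,

$$T(v)\ge\mu(v)e,\qquad\mu(T(v))\le\Big(\frac34+\frac1{4\gamma}\Big)\mu(v)\le\frac{\mu(v)}\gamma,$$

so $T$ maps $\mathcal C$ into itself. On $\mathcal C$ define

$$U_0=\mu,\qquad U_{p+1}(v)=\sup\{U_p(T(u)):u\in\mathcal C,\ u\le v\},\qquad V=\sup_pU_p.$$

By Lemma 3, no $\gamma$-chain is expanding. Every $\gamma$-chain therefore satisfies $\mu(v^p)\le n\mu(v^0)/\gamma$, since otherwise

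$$v^p\ge\gamma\mu(v^p)e>n\mu(v^0)e\ge v^0.$$

It follows that $\mu\le V\le n\mu/\gamma$. By construction, $V$ and all $U_p$ are nondecreasing and positively homogeneous. Also $U_p\circ T\le U_{p+1}$, so $V\circ T\le V$. It remains to prove that each $U_p$ is convex.

Suppose $U_p$ is convex. Then $G=U_p\circ T$, extended by $G(0)=0$, is convex on $\mathcal C\cup\{0\}$. The value $U_{p+1}(v)$ is the maximum of $G$ over the polytope

$$Q(v)=\{u:\gamma\mu(u)e\le u\le v\},$$

so it is attained at a vertex.

For $I\subset\{1,\dots,n\}$, let $P_Iv$ agree with $v$ on $I$, with all its other entries equal to

$$\frac{\gamma\sum_{j\in I}v_j}{n-\gamma(n-|I|)}.$$

This number equals $\gamma\mu(P_Iv)$ and is at most $\gamma\mu(v)$. Hence $P_Iv\in Q(v)$ for every $v\in\mathcal C$ and every $I$.

At a vertex $u\ne v$ we have $\gamma\mu(u)<\gamma\mu(v)\le v_i$, so at most one constraint is active for each $i$. A vertex needs $n$ active constraints, so exactly one is active for each $i$. Thus every vertex has the form $P_Iv$, and

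$$U_{p+1}(v)=\max_IG(P_Iv).$$

The maps $P_I$ are linear, so $U_{p+1}$ is convex. □

## References

1. Byrd, R.H., Marazzi, M., Nocedal, J.: On the convergence of Newton iterations to non-stationary points. Math. Program. **99**, 127–148 (2004)
2. Costa, M.F.P., Fernandes, E.M.G.P.: A three-D filter line search method within an interior point framework. Conference paper, RepositóriUM, Universidade do Minho, 2008
3. Curtis, F.E., Gould, N.I.M., Robinson, D.P., Toint, Ph.L.: An interior-point trust-funnel algorithm for nonlinear optimization. Math. Program. **161**, 73–134 (2017)
4. El-Bakry, A.S., Tapia, R.A., Tsuchiya, T., Zhang, Y.: On the formulation and theory of the Newton interior-point method for nonlinear programming. J. Optim. Theory Appl. **89**, 507–541 (1996)
5. Fletcher, R., Leyffer, S.: Nonlinear programming without a penalty function. Math. Program. **91**, 239–269 (2002)
6. Gould, N.I.M., Toint, Ph.L.: Nonlinear programming without a penalty function or a filter. Math. Program. **122**, 155–196 (2010)
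7. Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964–981 (1993)
8. Rota, G.-C., Strang, G.: A note on the joint spectral radius. Indag. Math. **22**, 379–381 (1960)
9. Silva, R., Ulbrich, M., Ulbrich, S., Vicente, L.N.: A globally convergent primal-dual interior-point filter method for nonlinear programming: new filter optimality measures and computational results. Preprint, Department of Mathematics, University of Coimbra, 2008
10. Ulbrich, M., Ulbrich, S., Vicente, L.N.: A globally convergent primal-dual interior-point filter method for nonlinear programming. Math. Program. **100**, 379–410 (2004)
11. Wächter, A., Biegler, L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. **88**, 565–574 (2000)
12. Wächter, A., Biegler, L.T.: Line search filter methods for nonlinear programming: motivation and global convergence. SIAM J. Optim. **16**, 1–31 (2005)
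13. Wright, S.J.: Primal-Dual Interior-Point Methods. SIAM, Philadelphia, 1997
14. Wright, S.J., Ralph, D.: A superlinear infeasible-interior-point algorithm for monotone complementarity problems. Math. Oper. Res. **21**, 815–838 (1996)
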